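\documentclass[final]{amsart}
\usepackage{amssymb}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The Dimension Threshold for Interval Matrix Exponentiation]{On the Dimension Threshold for the Exponentiation of Interval Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Enclosing the exponential of an interval matrix with a prescribed absolute accuracy is known to be NP-hard when the dimension and the number of uncertain entries are allowed to grow. We prove that, for rational data written in binary, the problem is already NP-hard for stable $4\times4$ matrices with a single uncertain entry. This dimension is optimal unless P=NP, since stable interval matrices of dimension at most three can be treated in polynomial time. We also prove that, when the dimension is unbounded, one uncertain entry makes it NP-hard to keep the overestimation below any constant factor. Both reductions use exponentially large entries. Large entries are unavoidable unless P=NP: with a fixed number of uncertain entries and a polynomially bounded norm, accurate enclosures are computable in polynomial time in every dimension.
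\end{abstract}

\maketitle

\section{Introduction}

A solution of the linear differential equation $\mathbf y'=A\mathbf y$ is carried from time $0$ to time $1$ by the matrix $\exp(A)$. If the coefficients are only known to lie in intervals, $A$ ranges over an interval matrix $[A]$, and guaranteed bounds on the solution are obtained from an enclosure of
\[
\exp([A]):=\{\exp(A):A\in[A]\}.
\]
Enclosure methods for interval and for real arguments can be found in \cite{OM,G,GN,FH}. This paper determines how small $[A]$ can be while accurate enclosures remain hard to compute.

Goldsztejn \cite[Theorem 2]{G} (see also the later version with Neumaier \cite{GN}) proved that computing an $\epsilon$-accurate enclosure of $\exp([A])$ is NP-hard for every $\epsilon>0$. His reduction embeds a bilinear form in $2n$ variables into a nilpotent matrix of dimension $2n+2$ with $2n$ uncertain entries. It is close to the hardness proof for the cube of an interval matrix by Kosheleva, Kreinovich, Mayer and Nguyen \cite{KKMN}. Such reductions need many uncertain entries. Indeed, Hartman and Hlad\'{\i}k \cite{HH} used quantifier elimination to show that a fixed power of an interval matrix can be enclosed to a given accuracy in polynomial time when each of its entries involves a fixed number of interval variables. For ranges of polynomials, it is likewise observed in \cite[Section 3]{G} that the hardness disappears in fixed dimension.

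The exponential does not follow this pattern. The next example shows the mechanism.

\begin{example}\label{ex:osc}
Let $u,v,g,\rho>0$ with $u\ne v$, and put $N=u^2+v^2$ and $S=v^2-u^2$. Two coupled damped oscillators are described by
\begin{equation}\label{eq:osc}
A=\rho\begin{pmatrix}0&I_2\\-M&0\end{pmatrix}-I_4,
\qquad
M=\begin{pmatrix}N/2&g\\ S^2/(4g)&N/2\end{pmatrix}.
\end{equation}
The eigenvalues of $M$ are $u^2$ and $v^2$, so those of $A$ are $-1\pm i\rho u$ and $-1\pm i\rho v$. Since $(A+I)^2=-\rho^2\diag(M,M)$, the upper left block of $\exp(A+I)$ is $\cos(\rho\sqrt M)$. Interpolation at the two eigenvalues of $M$ gives
\begin{equation}\label{eq:entry}
\bigl(\exp(A)\bigr)_{12}=\frac{g}{eS}\,(\cos\rho v-\cos\rho u).
\end{equation}
When only the entry $(4,1)$ of $A$ varies, $(u,v)$ moves along a circle. For $\rho=2\pi$, the last factor of \eqref{eq:entry} is close to $2$ exactly when $u$ is close to a half-integer and $v$ is close to an integer.
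\end{example}

Bounding this entry thus amounts to finding how close a circular arc comes to a lattice. In Section~\ref{s:hard} we prove that this problem is NP-hard. It follows that $\epsilon$-accurate exponentiation is NP-hard for stable $4\times4$ matrices with one uncertain entry (Theorem~\ref{thm:four}). A second reduction shows that, in unbounded dimension, one uncertain entry rules out every constant bound on the overestimation factor unless P=NP (Theorem~\ref{thm:relative}).

Section~\ref{s:alg} gives matching upper bounds. With a fixed number of uncertain entries, a stable interval matrix can be treated in polynomial time if at most one pair of eigenvalues oscillates fast (Theorem~\ref{thm:alg}). This covers all stable interval matrices of dimension at most three (Theorem~\ref{thm:three}). For stable matrices in general, an NP oracle suffices (Theorem~\ref{thm:oracle}). Our hardness results concern the binary encoding of the data, and Theorem~\ref{thm:alg} shows that they cannot be extended to polynomially bounded entries unless P=NP. The algorithms are complexity bounds and are not intended as practical methods.

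Several ingredients come from earlier work. Theorem~\ref{thm:four} starts from the quadratic congruences of Manders and Adleman \cite{MA}, a standard source of hardness for integer problems in the plane (see e.g.\ \cite{DHKW,NP}). The new steps are to place such a congruence along a circle centered at the origin, with a gap, and to realize the circle by one matrix entry. Encoding Boolean variables in large frequencies, as we do for Theorem~\ref{thm:relative}, goes back to Plaisted \cite{P}. Phase encodings were used for a single exactly known matrix of growing dimension by Bell, Delvenne, Jungers and Blondel \cite{BDJB}, and by Li and Zhou \cite{LZ}, who proved that the transient peak $\sup_{t\geq0}\|\exp(tA)\|_2$ is hard to approximate. Theorem~\ref{thm:alg} combines quantifier elimination, as in \cite{HH}, with matrix argument reduction, as studied by Aprahamian and Higham \cite{AH}.

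\section{Interval Analysis and Algebraic Tools}

\subsection{Interval matrices and accuracy}

An interval matrix is a set $[A]=\{A\in\R^{n\times n}:\lb A\le A\le\ub A\}$, with entrywise inequalities. The bounds are rational and written in binary, and $L$ denotes their total length. An entry is \emph{uncertain} if its width $\wid[a_{ij}]=\ub a_{ij}-\lb a_{ij}$ is positive. We write $\alpha([A])$ for the largest real part of an eigenvalue of a matrix of $[A]$, and we call $[A]$ \emph{stable} if $\alpha([A])<0$.

The norm $\|\cdot\|$ is the infinity norm and $\|\cdot\|_2$ is the Euclidean or spectral norm. Let $\nu$ be the least positive integer with $\|A\|\le\nu$ for all $A\in[A]$. Both $n$ and $\log\nu$ are $O(L)$.

\begin{definition}
Let $[X]$ be the smallest interval matrix containing $\exp([A])$. An \emph{enclosure} of $\exp([A])$ is an interval matrix $[Y]\supseteq[X]$ with rational bounds. It is \emph{$\epsilon$-accurate} if each of its bounds is within $\epsilon$ of the corresponding bound of $[X]$.
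\end{definition}

This is the notion of accuracy used in \cite{G}.

\subsection{Formulas with a fixed number of variables}

Consider first order formulas over the reals whose atoms are sign conditions on densely written integer polynomials. If the total number of variables is fixed, an equivalent quantifier-free formula can be computed in polynomial time. In particular, sentences can be decided in polynomial time. The real roots of a univariate integer polynomial can also be isolated in polynomial time, in intervals of length at most $1$. See \cite{C,BPR} for these facts. They have the following standard consequence.

\begin{lemma}\label{lem:integer}
For formulas $\Phi(j)$ with one free variable and a fixed total number of variables, one can decide in polynomial time whether $\Phi(j)$ holds for some integer $j$.
\end{lemma}
\begin{proof}
Eliminate the quantifiers and isolate the real roots of the nonzero polynomials that remain. The truth value of $\Phi$ is constant on each component of the complement of these roots. If a component contains an integer and has a finite endpoint, it contains an integer within distance $1$ of that endpoint. It is therefore enough to test $0$ and the integers within distance $1$ of the isolating intervals.
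\end{proof}

\subsection{A bound for matrix functions}

Put $\Gamma(x):=n^2(2x+1)^{n-1}$.

\begin{lemma}\label{lem:cauchy}
Let $B$ be an $n\times n$ matrix and let $U$ be the union of the closed unit discs centered at its eigenvalues. If $\varphi$ is holomorphic near $U$, then $\|\varphi(B)\|\le\Gamma(\|B\|)\max_U|\varphi|$.
\end{lemma}
\begin{proof}
A determinant is bounded by the product of the $1$-norms of its rows, so
\begin{equation}\label{eq:adj}
\|\adj(zI-B)\|\le n(|z|+\|B\|)^{n-1}.
\end{equation}
On $\partial U$ we have $|z|\le\|B\|+1$ and $|\det(zI-B)|\ge1$, and the length of $\partial U$ is at most $2\pi n$. Apply Cauchy's formula $\varphi(B)=\frac1{2\pi i}\int_{\partial U}\varphi(z)(zI-B)^{-1}dz$.
\end{proof}

\section{Computational Complexity with One Uncertain Entry}\label{s:hard}

\subsection{Lattice points near a circular arc}

The following problem is NP-complete (\cite{MA} and \cite[Problem AN1]{GJ}): given integers $0\le a<b$ and $c\ge1$, is there an integer $x$ such that
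\begin{equation}\label{eq:MA}
x^2\equiv a\pmod b,\qquad 1\le x\le c\,?
\end{equation}
It asks for a lattice point on a piece of the parabola $x^2=by+a$. We apply a shear that preserves the lattice and makes this piece almost circular. Define
\[
K=2^{12}bc^3,\qquad h=\frac{bK^2+1}2,\qquad N=(K^2+1)h^2+aK^2,\qquad \delta=\frac K{16h}.
\]
As $K$ is even, $h\in\Z+\frac12$ and $Kh\in\Z$. Moreover
\begin{equation}\label{eq:sizes}
\tfrac12bK^2<h\le bK^2,\qquad K^2h^2<N\le(K^2+2)h^2,\qquad \delta<\tfrac12 .
\end{equation}
Put $v_-=Kh-c-\frac12$ and $v_+=Kh-\frac12$, and consider
\[
\Lambda=(\Z+\tfrac12)\times\Z,\qquad
\mathcal C=\{(u,v):u>0,\ u^2+v^2=N,\ v_-\le v\le v_+\}.
\]

\begin{lemma}\label{lem:arc}
The Euclidean distance between $\mathcal C$ and $\Lambda$ is at most $\delta/64$ if \eqref{eq:MA} has a solution, and at least $\delta$ otherwise.
\end{lemma}
\begin{proof}
For an integer $x\in[1,c]$, let
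\[
y=\frac{x^2-a}b,\qquad u_x=h+Kx-y,\qquad v_x=Kh-x .
\]
Then $|y|\le c^2$, $u_x\ge h$ and $v_x\ge\frac34Kh$. Expanding the squares and using $2h=bK^2+1$ gives
\[
E_x:=u_x^2+v_x^2-N=K^2(x^2-by-a)+x^2+y^2-y-2Kxy .
\]
The first term on the right is zero, so $|E_x|\le3c^4+2Kc^3\le3Kc^3$.

Suppose that $x$ solves \eqref{eq:MA}. Then $y\in\Z$ and $(u_x,v_x)\in\Lambda$. The real number $v=\sqrt{v_x^2-E_x}$ satisfies
\[
|v-v_x|\le\frac{|E_x|}{v_x}\le\frac{4c^3}h=\frac{\delta}{64b}.
\]
Hence $v\in[v_-,v_+]$, and $(u_x,v)$ is a point of $\mathcal C$ within $\delta/64$ of $\Lambda$.

Suppose now that \eqref{eq:MA} has no solution, and that $(u,v)\in\mathcal C$ and $(u^*,v^*)\in\Lambda$ are at distance $d<\delta$. Since $d<\frac12$, we have $u^*>0$ and $v^*=v_x$ for some integer $x\in[1,c]$. The corresponding $y$ lies in $\frac1b\Z\setminus\Z$, so $|u^*-u_x|\ge1/b$. Therefore
\[
|(u^*)^2+(v^*)^2-N|\ge|u^*-u_x|(u^*+u_x)-|E_x|\ge\frac hb-3Kc^3\ge\frac{K^2}4 .
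\]
But the left side is at most $d(2\sqrt N+d)\le4Khd<K^2/4$, a contradiction.
\end{proof}

\subsection{Dimension four}

On $\mathcal C$, the quantity $S=v^2-u^2=2v^2-N$ increases with $v$ from $S_-=2v_-^2-N$ to $S_+=2v_+^2-N$. From \eqref{eq:sizes} and $v_-\ge(K-1)h$ we get
\begin{equation}\label{eq:S}
S_-\ge(K^2-4K)h^2\ge\tfrac12K^2h^2,\qquad S_+-S_-=2c(v_++v_-)\le4cKh .
\end{equation}
Since $2^{12}ch\le2^{12}bcK^2\le K^3$, it follows that
\begin{equation}\label{eq:flat}
0\le1-\frac{S_-}S\le\frac{8c}{Kh}\le\frac{\delta^2}2 .
\end{equation}
The amplitude in \eqref{eq:entry} thus varies too little to hide the gap of Lemma~\ref{lem:arc}. To make this precise, define on $\mathcal C$
\[
F_\rho(u,v):=\frac{S_-}S\,(\cos\rho v-\cos\rho u).
\]

\begin{lemma}\label{lem:gap}
Let $|\rho-2\pi|\le\delta^2/(4Kh)$. Then $\max_{\mathcal C}F_\rho\ge2-3\delta^2$ if \eqref{eq:MA} has a solution, and $\max_{\mathcal C}F_\rho\le2-7\delta^2$ otherwise.
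\end{lemma}
\begin{proof}
Let $d_1,d_2\in[0,\frac12]$ be the distances from $u$ to $\Z+\frac12$ and from $v$ to $\Z$. The distance from $(u,v)$ to $\Lambda$ is $d=(d_1^2+d_2^2)^{1/2}$. As $2s\le\sin\pi s\le\pi s$ on $[0,\frac12]$,
\[
2-(\cos2\pi v-\cos2\pi u)=2\sin^2\pi d_1+2\sin^2\pi d_2\in[8d^2,20d^2].
\]
If \eqref{eq:MA} has a solution, Lemma~\ref{lem:arc} and \eqref{eq:flat} give
\[
\max_{\mathcal C}F_{2\pi}\ge\Bigl(1-\frac{\delta^2}2\Bigr)\Bigl(2-\frac{20\delta^2}{64^2}\Bigr)\ge2-2\delta^2 .
\]
Otherwise $\max_{\mathcal C}F_{2\pi}\le2-8\delta^2$, because $0<S_-/S\le1$ and $2-8\delta^2>0$. Finally $u,v\le2Kh$ on $\mathcal C$, so $|F_\rho-F_{2\pi}|\le\delta^2$.
\end{proof}

\begin{theorem}\label{thm:four}
Fix $n\ge4$, $\epsilon>0$ and $w>0$. Computing an $\epsilon$-accurate enclosure of $\exp([A])$ is NP-hard for stable $n\times n$ interval matrices that have exactly one uncertain entry, of width at most $w$.
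\end{theorem}
\begin{proof}
It suffices to treat $n=4$, since a diagonal block $-I_{n-4}$ can be appended. Fix an integer $\kappa\ge\max\{\epsilon,1/w\}$. Given $a,b,c$, compute a rational $\rho$ as in Lemma~\ref{lem:gap}, and put $\sigma=\kappa K^2h$ and $g=\sigma S_-$. Let $[A]$ be the set of the matrices
\[
\begin{pmatrix}
-1&0&\rho&0\\
0&-1&0&\rho\\
-\rho N/2&-\rho g&-1&0\\
-\rho t&-\rho N/2&0&-1
\end{pmatrix},
\qquad \frac{S_-^2}{4g}\le t\le\frac{S_+^2}{4g}.
\]
All these data are rational and computable in polynomial time. By \eqref{eq:S}, the width of the uncertain entry is
\[
\frac{\rho\,(S_+-S_-)(S_++S_-)}{4\sigma S_-}\le\frac{7\cdot4cKh\cdot3}{4\sigma}=\frac{21c}{\kappa K}\le w .
\]
The matrices of $[A]$ are exactly the matrices \eqref{eq:osc} with $(u,v)\in\mathcal C$. Hence $[A]$ is stable, and \eqref{eq:entry} gives
\[
\ub x_{12}=\frac\sigma e\max_{\mathcal C}F_\rho .
\]

Compute in polynomial time a rational $\theta$ within $\kappa$ of $\sigma(2-5\delta^2)/e$. We have $\sigma\delta^2=\kappa K^4/(256h)\ge3\kappa$, so $2\sigma\delta^2/e>2\kappa$. By Lemma~\ref{lem:gap}, $\ub x_{12}>\theta+\kappa$ if \eqref{eq:MA} has a solution, and $\ub x_{12}<\theta-\kappa$ otherwise. An $\epsilon$-accurate enclosure $[Y]$ satisfies $\ub x_{12}\le\ub y_{12}\le\ub x_{12}+\kappa$. Thus \eqref{eq:MA} has a solution if and only if $\ub y_{12}>\theta$.
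\end{proof}

\subsection{Overestimation in unbounded dimension}

The gap in the previous proof is exponentially small compared with the width of the range. If the dimension may grow, one uncertain entry produces an arbitrarily large relative gap.

Fix an integer $C\ge1$ and put $\eta=1/(16C)$. Consider polynomials
\[
p(z)=\frac1m\sum_{l=1}^m s_l\,z_{i_l}z_{j_l}z_{k_l},\qquad s_l=\pm1,\quad 1\le i_l<j_l<k_l\le d .
\]
H{\aa}stad's theorem on linear equations modulo $2$ in three variables \cite[Theorem 5.4]{H} states that it is NP-hard to distinguish between the cases
\begin{equation}\label{eq:hastad}
\max_{z\in\{-1,1\}^d}p(z)\ge1-\eta\qquad\text{and}\qquad\max_{z\in\{-1,1\}^d}p(z)\le\eta .
\end{equation}
Let $Q=304C$ and $f(t)=p(\sin Qt,\sin Q^2t,\dots,\sin Q^dt)$. Note that $f(0)=0$.

\begin{lemma}\label{lem:trig}
In the first case of \eqref{eq:hastad}, $\max_{[0,1]}f\ge1-2\eta$. In the second case, $|f|\le\eta$ on $[0,1]$.
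\end{lemma}
\begin{proof}
Given $z\in\{-1,1\}^d$, let $\beta_i=\frac14$ if $z_i=1$ and $\beta_i=\frac34$ otherwise. Put $t=2\pi\sum_i\beta_iQ^{-i}\in[0,1]$. Since $4$ divides $Q$, the number $Q^it/(2\pi)$ is within $1/Q$ of $\beta_i$ modulo $1$. Hence $|\sin Q^it-z_i|\le2\pi/Q$ and $|f(t)-p(z)|\le6\pi/Q\le\eta$, which proves the first claim. The second holds because $p$ is multilinear and odd.
\end{proof}

Apply to each term of $f$ the identity
\begin{multline*}
4\sin x\sin y\sin z=\sin(x+y-z)+\sin(x-y+z)\\+\sin(-x+y+z)-\sin(x+y+z).
\end{multline*}
This gives $f(t)=\sum_{l=1}^r\gamma_l\sin\omega_lt$, where $r=4m$, $\gamma_l=\pm1/r$, and the $\omega_l$ are integers of polynomial length. The $|\omega_l|$ are not all equal, so the vectors $\gamma$ and $\omega$ are linearly independent.

We generate all these frequencies with a perturbation of rank one, by the classical method of averaging (see \cite{SVM}). Let $D=\diag(1,\dots,r)$, let $\one\in\R^r$ be the vector of ones, and put
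\[
J=\begin{pmatrix}0&D\\-D&0\end{pmatrix},\qquad
E=\begin{pmatrix}0&0\\-2\omega\one^T&0\end{pmatrix},\qquad
E_0=\begin{pmatrix}0&\diag\omega\\-\diag\omega&0\end{pmatrix}.
\]
Choose integers $M\ge\|E\|_2+1$ and $H\ge8M^2/\eta$, and a rational $\rho$ with $|\rho-2\pi|Hr\le\eta/2$. They can be computed in polynomial time. Let $G(t)=\rho HJ+tE$.

\begin{lemma}\label{lem:average}
For all $t\in[0,1]$, $\|\exp(G(t))-\exp(tE_0)\|_2\le\eta$.
\end{lemma}
\begin{proof}
Write $G=G(t)=A_0+F$, with $A_0=2\pi HJ$, $F=tE+\Delta$ and $\Delta=(\rho-2\pi)HJ$. Then $\|\Delta\|_2\le\eta/2$ and $\|F\|_2\le M$. The matrix $Z(s)=e^{-sA_0}e^{sG}$ solves $Z'=F(s)Z$ with $Z(0)=I$, where $F(s)=e^{-sA_0}Fe^{sA_0}$ has norm at most $M$. With $C_s=\cos(2\pi HsD)$, $S_s=\sin(2\pi HsD)$ and $W=2\omega\one^T$, we have
\[
F(s)=\Delta+t\begin{pmatrix}S_sWC_s&S_sWS_s\\-C_sWC_s&-C_sWS_s\end{pmatrix}.
\]
By the orthogonality of sines and cosines, the mean of $F(s)$ over $[0,1/H]$ is the skew-symmetric matrix $F_0=\Delta+tE_0$. In particular $\|F_0\|_2\le M$.

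As $e^{A_0/H}=I$, we have $Z(1/H)=e^{G/H}$. The series of Picard iterates shows that this matrix is within $e^{M/H}-1-M/H\le M^2/H^2$ of $I+F_0/H$. The same bound holds for the orthogonal matrix $e^{F_0/H}$. Taking $H$-th powers gives
\[
\|e^G-e^{F_0}\|_2\le(1+2M^2/H^2)^H-1\le4M^2/H\le\eta/2 .
\]
Finally $\|e^{F_0}-e^{tE_0}\|_2\le\|\Delta\|_2\le\eta/2$, since both exponents are skew-symmetric.
\end{proof}

\begin{theorem}\label{thm:relative}
Fix an integer $C\ge1$. For stable interval matrices of arbitrary dimension with exactly one uncertain entry, it is NP-hard to compute an enclosure $[Y]$ of $\exp([A])$ such that $\wid[y_{ij}]\le C(\wid[x_{ij}]+1)$ for all $i,j$.
\end{theorem}
\begin{proof}
Let $\sigma=12C$. Compute invertible rational $r\times r$ matrices $T_1,T_2$ such that the first row of $T_1^{-1}$ is $\one^T$ and the first two columns of $T_2$ are $\sigma\gamma$ and $\omega$. With $T=\diag(T_1,T_2)$, the only nonzero entry of $T^{-1}ET$ is in position $(r+2,1)$. Therefore
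\[
[A]=\{A(t):t\in[0,1]\},\qquad A(t):=T^{-1}G(t)T-I,
\]
is an interval matrix with one uncertain entry. By Lemma~\ref{lem:average}, the spectral radius of $\exp(G(t))$ is at most $1+\eta<e$, so $[A]$ is stable.

The upper right block of $\exp(tE_0)$ is $\diag(\sin\omega_lt)$, and $\|\one\|_2\|\gamma\|_2=1$. Lemma~\ref{lem:average} thus gives
\[
\Bigl|\bigl(\exp(A(t))\bigr)_{1,r+1}-\frac\sigma ef(t)\Bigr|\le\frac{\sigma\eta}e .
\]
Now apply Lemma~\ref{lem:trig}. In the first case of \eqref{eq:hastad},
\[
\wid[y_{1,r+1}]\ge\wid[x_{1,r+1}]\ge\sigma(1-4\eta)/e\ge9C/e>3C .
\]
In the second case $\wid[x_{1,r+1}]\le4\sigma\eta/e=3/e$, so $\wid[y_{1,r+1}]<3C$. The enclosure distinguishes the two cases.
\end{proof}

\section{Polynomial Time Algorithms for Accurate Enclosures}\label{s:alg}

In this section $\epsilon=2^{-\ell}$, where $\ell\geq 0$ is an integer given with the input. We first approximate the exponential by a rational function on a half-strip. We then move one pair of eigenvalues into this half-strip, at the cost of one integer variable.

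\subsection{Scaling and squaring on a half-strip}

Reciprocals of Taylor polynomials are classical approximations of the exponential on the negative real axis \cite{CMV}. Combined with scaling, they give the bound we need. For positive integers $W$ and $p$, let
\[
m=2(p+3W+9),\qquad q=2mW,\qquad T_m(w)=\sum_{j=0}^m\frac{w^j}{j!},
\]
and define $R(z):=T_m(-z/q)^{-q}$.

\begin{lemma}\label{lem:R}
On the half-strip $\{\re z\le W,\ |\im z|\le W\}$, the function $R$ has no pole and $|R(z)-e^z|\le2^{-p}$.
\end{lemma}
\begin{proof}
Let $w=-z/q$, so that $\re w\ge-1/(2m)$ and $|\im w|\le1/(2m)$.

If $\re w\ge1$, then $|\arg w|\le1/(2m)$, and every term of $T_m(w)$ has a positive real part. Hence $\re T_m(w)\ge1+\re w\ge2$ and $|R(z)-e^z|\le2^{-q}+e^{-q}\le2^{-p}$.

If $\re w<1$, then $|w|\le2$ and $T_m(w)=e^w(1+\xi)$, where
\[
|\xi|\le e^{1/2}\sum_{j>m}\frac{2^j}{j!}\le e^{1/2}\,2^{-m}e^4\le2^{7-m}.
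\]
Using $m\le2^{m/2}$ and $We^W\le2^{3W}$, we get $2q|\xi|e^W\le2^{3W+9-m/2}=2^{-p}$. In particular $q|\xi|\le\frac12$, so $T_m(w)\ne0$ and
\[
|R(z)-e^z|=|e^z|\,|(1+\xi)^{-q}-1|\le2q|\xi|e^W\le2^{-p}.\qedhere
\]
\end{proof}

\subsection{Argument reduction}

\begin{definition}
An integer $\Omega\ge1$ is a \emph{spectral bound} for $[A]$ if $\alpha([A])\le\Omega$ and every $A\in[A]$ has at most one eigenvalue, counted with multiplicity, whose imaginary part exceeds $\Omega$.
\end{definition}

Given a spectral bound $\Omega$, let $W=\Omega+5$ and $\nu'=\nu+10\nu\Gamma(\nu)$. Choose a positive integer $p$ and a rational $\rho\in[6,7]$ such that
\begin{equation}\label{eq:choice}
2^{-p}\Gamma(\nu')\le\epsilon/8,\qquad 2e^\Omega\nu\,\Gamma(\nu)\,|\rho-2\pi|\le\epsilon/8 .
\end{equation}
The value of $p$ and the length of $\rho$ can be taken polynomial in $L$, $\Omega$ and $\ell$.

We associate \emph{reduced matrices} with each $A\in[A]$. If all eigenvalues of $A$ have imaginary part less than $\Omega+1$, the only reduced matrix is $A$. Otherwise $A$ has an eigenvalue $\lambda=\mu+i\omega$ with $\omega\ge\Omega+1$. It is simple, and its distance to every other eigenvalue is at least $1$. Let $\chi$ be the characteristic polynomial of $A$. Then $|\chi'(\lambda)|\ge1$, and the spectral projector of $\lambda$ is $P=\adj(\lambda I-A)/\chi'(\lambda)$. In this case the reduced matrices are
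\begin{equation}\label{eq:reduced}
B=A+2\rho j\im P,\qquad j\in\Z,\quad|\omega-\rho j|\le4 .
\end{equation}
Here $\im P$ is taken entrywise. Since $\rho\le7$, there is at least one such $j$.

\begin{lemma}\label{lem:reduced}
If $B$ is a reduced matrix of $A\in[A]$, then $T_m(-B/q)$ is invertible and $\|R(B)-\exp(A)\|\le\epsilon/4$.
\end{lemma}
\begin{proof}
Consider first the case \eqref{eq:reduced}. By \eqref{eq:adj}, $\|P\|\le\Gamma(\nu)$. Also $|\rho j|\le\nu+4\le5\nu$, so $|j|\le\nu$ and $\|B\|\le\nu'$. We have $B=A-i\rho jP+i\rho j\bar P$, where the complex conjugate $\bar P$ is the spectral projector of $\bar\lambda$. Thus $B$ has the eigenvalues of $A$, except that $\lambda$ and $\bar\lambda$ are replaced by $\lambda-i\rho j$ and its conjugate. Moreover
\[
\exp(B)-\exp(A)=2\re\bigl(e^\lambda(e^{-i\rho j}-1)P\bigr).
\]
As $j$ is an integer, $|e^{-i\rho j}-1|\le\nu|\rho-2\pi|$. By \eqref{eq:choice}, $\|\exp(B)-\exp(A)\|\le\epsilon/8$.

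In both cases, $\|B\|\le\nu'$ and the eigenvalues of $B$ satisfy $\re z\le\Omega$ and $|\im z|\le\max\{\Omega+1,4\}$. The unit discs around them lie in the half-strip of Lemma~\ref{lem:R}. Hence $T_m(-B/q)$ is invertible, and Lemma~\ref{lem:cauchy} gives $\|R(B)-\exp(B)\|\le2^{-p}\Gamma(\nu')\le\epsilon/8$.
\end{proof}

\subsection{One fast frequency}

\begin{theorem}\label{thm:alg}
Fix $k$. Given an interval matrix $[A]$ of any dimension with at most $k$ uncertain entries, and a spectral bound $\Omega$ for it, a $2^{-\ell}$-accurate enclosure of $\exp([A])$ can be computed in time polynomial in $L$, $\Omega$ and $\ell$.
\end{theorem}
\begin{proof}
Fix a position $(r,s)$. Let $y$ be the supremum of $R(B)_{rs}$ over all $A\in[A]$ and all reduced matrices $B$ of $A$. By Lemma~\ref{lem:reduced}, $|y-\ub x_{rs}|\le\epsilon/4$. We show how to decide whether $y>c$ for a rational $c$.

Let $x$ be the vector of uncertain entries. In the case \eqref{eq:reduced}, put $d=|\chi'(\mu+i\omega)|^2$. Then $d$, the entries of $dB$, and the entries of $V=d^mT_m(-B/q)$ are polynomials in $(x,\mu,\omega,j)$ with rational coefficients, and
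\begin{equation}\label{eq:rational}
R(B)=\frac{d^{mq}(\adj V)^q}{(\det V)^q}.
\end{equation}
The denominator is positive for each reduced matrix, because $V$ is invertible and $q$ is even. When $B=A$, the same formula holds with $d=1$.

These polynomials have at most $k+3$ variables and degree $O(n^2mq)$, so they have polynomially many monomials. Their coefficients have polynomial length: after clearing denominators, this follows from the submultiplicativity of the sum of the absolute values of the coefficients. They can therefore be expanded in polynomial time, using a division-free algorithm for determinants and adjugates \cite{B}. Hence $R(B)_{rs}>c$ is a polynomial inequality of polynomial size.

Now $y>c$ holds if and only if one of the following statements is true.
\begin{itemize}
\item[(1)] There is $x$ in its box such that $\chi(\mu+i\omega)\ne0$ for all real $\mu$ and all $\omega\ge\Omega+1$, and $R(A)_{rs}>c$.
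\item[(2)] For some integer $j$, there are $x$ in its box and real $\mu,\omega$ such that $\chi(\mu+i\omega)=0$, $\omega\ge\Omega+1$, $|\omega-\rho j|\le4$ and $R(B)_{rs}>c$.
\end{itemize}
Quantifier elimination decides (1), and Lemma~\ref{lem:integer} decides (2), both in polynomial time.

By Lemma~\ref{lem:cauchy}, $|y|\le\Gamma(\nu)e^{\Omega+1}+1$. Polynomially many bisection steps thus give a rational $c$ with $y\le c\le y+\epsilon/2$. The number $\ub y_{rs}=c+\epsilon/4$ lies in $[\ub x_{rs},\ub x_{rs}+\epsilon]$. Lower bounds are computed in the same way.
\end{proof}

The integer $\nu$ is always a spectral bound. Hence interval matrices with a fixed number of uncertain entries and a polynomially bounded norm can be treated in polynomial time, whatever their dimension.

\begin{example}
Consider an interval of matrices of the form \eqref{eq:osc}. Any positive integer that bounds $\rho\min\{u,v\}$ over this interval is a spectral bound. One of the two frequencies may therefore be exponentially large at no more than polynomial cost. In the proof of Theorem~\ref{thm:four}, both $u$ and $v$ exceed $h$. So the words ``at most one eigenvalue'' in the definition of a spectral bound cannot be replaced by ``at most two eigenvalues'' in Theorem~\ref{thm:alg}, unless P=NP.
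\end{example}

\subsection{Dimension at most three}

\begin{theorem}\label{thm:three}
For every interval matrix $[A]$ of dimension $n\le3$, a $2^{-\ell}$-accurate enclosure of $\exp([A])$ can be computed in time polynomial in $L$, $\ell$ and $\max\{1,\alpha([A])\}$. In particular, the time is polynomial in $L$ and $\ell$ if $[A]$ is stable.
\end{theorem}
\begin{proof}
A real matrix of dimension at most three has at most one eigenvalue with positive imaginary part. So every positive integer $\Omega\ge\alpha([A])$ is a spectral bound. The condition $\alpha([A])>\Omega$ is a sentence in at most eleven real variables. Testing it for $\Omega=1,2,4,\dots$ yields a spectral bound $\Omega\le2\max\{1,\alpha([A])\}$ in polynomial time. Apply Theorem~\ref{thm:alg} with $k=9$.
\end{proof}

The dependence on $\alpha([A])$ only reflects the size of the answer. Some matrix of $\exp([A])$ has spectral radius $e^{\alpha([A])}$, and hence an entry of absolute value at least $e^{\alpha([A])}/n$. Any enclosure written with binary fractions then takes at least $\alpha([A])-\log_2n$ bits. For $n\le3$, the running time is thus always polynomial in $L$, $\ell$ and the length of the output.

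\subsection{Enclosures with an NP oracle}

The last result shows that the lower bound of Theorem~\ref{thm:four} is the exact complexity of the problem, up to polynomial time Turing reductions.

\begin{theorem}\label{thm:oracle}
For stable interval matrices of any dimension and with any number of uncertain entries, a $2^{-\ell}$-accurate enclosure of $\exp([A])$ can be computed in time polynomial in $L$ and $\ell$ with an oracle for NP.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cauchy}, $\|\exp(sA)\|\le G:=3\Gamma(\nu)$ for all $A\in[A]$ and $s\in[0,1]$. The identity
\[
e^A-e^{A'}=\int_0^1e^{sA}(A-A')e^{(1-s)A'}\,ds
\]
shows that $\exp$ is $G^2$-Lipschitz on $[A]$. Divide each entry of $[A]$ into $2^p$ equal parts, where $2\nu G^22^{-p}\le\epsilon/8$. The resulting grid matrices have polynomial length, and every matrix of $\exp([A])$ is within $\epsilon/8$ of the exponential of one of them.

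The exponential of a grid matrix $A$ can be computed within $\epsilon/8$ in polynomial time, as follows. Let $s=\lceil\log_2\nu\rceil$, and choose a power of two $\tau$ of polynomial length with $(2G+2)^s\tau\le\epsilon/8$. Compute $\exp(A/2^s)$ within $\tau$ by the Taylor series. Then square $s$ times, rounding each result to a fixed precision with an error of norm at most $\tau$. The successive errors satisfy $\tau_{i+1}\le(2G+\tau_i)\tau_i+\tau$, so $\tau_i\le(2G+2)^i\tau$ by induction.

Cut off this computation at its polynomial time bound, so that it is defined on all inputs. The question whether some grid matrix gives a computed entry greater than $c$ is then in NP. The largest computed value of an entry is within $\epsilon/4$ of the corresponding upper bound of $[X]$. Bisection concludes as in the proof of Theorem~\ref{thm:alg}.
\end{proof}

For stable interval matrices and a fixed absolute accuracy, the problem is therefore polynomial for $n\le3$, and Turing equivalent to satisfiability for each $n\ge4$. We do not know whether a constant overestimation factor, which Theorem~\ref{thm:relative} excludes in unbounded dimension unless P=NP, can be guaranteed in polynomial time in every fixed dimension.

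\begin{thebibliography}{99}

\bibitem{AH} M. Aprahamian and N. J. Higham, The matrix unwinding function, with an application to computing the matrix exponential, \emph{SIAM J. Matrix Anal. Appl.} 35 (2014), 88--109.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BDJB} P. Bell, J.-C. Delvenne, R. Jungers and V. D. Blondel, The continuous Skolem-Pisot problem, \emph{Theoret. Comput. Sci.} 411 (2010), 3625--3634.

\bibitem{B} S. J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, \emph{Inform. Process. Lett.} 18 (1984), 147--150.

\bibitem{CMV} W. J. Cody, G. Meinardus and R. S. Varga, Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems, \emph{J. Approx. Theory} 2 (1969), 50--65.

\bibitem{C} G. E. Collins, Quantifier elimination for real closed fields by cylindrical algebraic decomposition, Lecture Notes in Comput. Sci. 33, Springer, 1975, 134--183.

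\bibitem{DHKW} J. A. De Loera, R. Hemmecke, M. K\"oppe and R. Weismantel, Integer polynomial optimization in fixed dimension, \emph{Math. Oper. Res.} 31 (2006), 147--153.

\bibitem{FH} A. Frommer and B. Hashemi, Computing enclosures for the matrix exponential, \emph{SIAM J. Matrix Anal. Appl.} 41 (2020), 1674--1703.

\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{G} A. Goldsztejn, On the exponentiation of interval matrices, arXiv:0908.3954, 2009.

\bibitem{GN} A. Goldsztejn and A. Neumaier, On the exponentiation of interval matrices, \emph{Reliab. Comput.} 20 (2014), 53--72.

\bibitem{HH} D. Hartman and M. Hlad\'{\i}k, Complexity of computing interval matrix powers for special classes of matrices, \emph{Appl. Math.} 65 (2020), 645--663.

\bibitem{H} J. H{\aa}stad, Some optimal inapproximability results, \emph{J. ACM} 48 (2001), 798--859.

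\bibitem{KKMN} O. Kosheleva, V. Kreinovich, G. Mayer and H. T. Nguyen, Computing the cube of an interval matrix is NP-hard, \emph{Proc. ACM Symposium on Applied Computing}, 2005, 1449--1453.

\bibitem{LZ} X. Li and B. Zhou, Sharp similarity bounds for transient peaks of matrix powers and exponentials, arXiv:2612.44172.

\bibitem{MA} K. L. Manders and L. Adleman, NP-complete decision problems for binary quadratics, \emph{J. Comput. System Sci.} 16 (1978), 168--184.

\bibitem{NP} D. Nguyen and I. Pak, On the number of integer points in translated and expanded polyhedra, arXiv:1805.03685, 2018.

\bibitem{OM} E. P. Oppenheimer and A. N. Michel, Application of interval analysis techniques to linear systems, Parts I--III, \emph{IEEE Trans. Circuits Systems} 35 (1988).

\bibitem{P} D. A. Plaisted, New NP-hard and NP-complete polynomial and integer divisibility problems, \emph{Theoret. Comput. Sci.} 31 (1984), 125--138.

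\bibitem{SVM} J. A. Sanders, F. Verhulst and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed., Springer, 2007.

\end{thebibliography}

\end{document}
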